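# WATERMARKED GUMBEL-MAX LIST SAMPLING, ONE PATH AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Watermarked Gumbel-max list sampling (WMGLS) is the multi-draft speculative decoder of the WOSpec paper. That paper's main theorem states that WMGLS has the acceptance law of unwatermarked list sampling when the drafts are independent of its randomness, and that it outputs the same watermarked text for all drafts. We give a simpler proof of both parts. We read decoding as a walk that adds one token per move, and we fix a candidate path before computing any probability. The two decoders then apply the same function to the random numbers on that path, and a one-line Laplace transform shows that these numbers have the same law. The proof needs no Jacobian, no filtration and no nested induction. It also gives the joint law of the text and all its verification steps.

## 1 INTRODUCTION

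Speculative decoding and watermarking both act on the randomness with which a language model samples. The first uses it to make a cheap draft agree with the target (Leviathan et al., 2023). The second ties it to a secret key, so that the text can be recognized later (Aaronson & Kirchner, 2023).

The WOSpec paper (Anonymous, 2027), which we call *the source*, reconciles the two. Its decoder WMGLS divides each watermark random number among several drafts. Its main theorem (Proposition 2 there) says that the drafts then behave as in conditional Gumbel-max list sampling (GLS; Rowan et al., 2025), while the output is exactly that of watermarked generation without drafts.

The original proof follows the decoder as it runs. Since the current node is random, it needs a σ-algebra for each node and an independence argument for randomly indexed variables. A change of variables gives the law of the divided numbers, and two nested inductions identify the text. This suggests a question: *can the two decoders be compared without following either one through its run?*

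They can. Whether a given path occurs depends only on the random numbers attached to that path. For a fixed path, these numbers have fixed indices, and their joint law can be computed directly.

This note contributes the following.

- **A short proof of the full theorem.** One recursion gives the text, and one identity gives the acceptance law. The proof covers unequal drafts, repeated contexts, unverified branches and stopping. The statement about the text also covers drafts that depend on the key (Section 4, Appendix A).
- **The law of a whole response.** The same argument shows that the text and all step lengths have the same joint law under WMGLS and GLS (Section 4.3).

## 2 RELATED WORK

**Drafter invariance.** Daliri et al. (2025) observed that Gumbel coupling makes the output independent of the draft. Pathwise versions, in which the draft may even use the shared noise, appear in Shlomi et al. (2026) and Zeng & Zanette (2026). Our proof of part (ii) is this observation applied to WMGLS.

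**Multi-draft couplings.** GLS is due to Rowan et al. (2025). WMGLS, the theorem, and the observation that its split preserves the minimum are due to the source. Liu et al. (2026) watermark a different multi-draft coupling through Poisson processes and bound its acceptance probability. We know of no earlier proof of the theorem besides the source's.

**Exponentials with a prescribed minimum.** The law of the split is classical. It is the exponential form of top-down Gumbel sampling (Maddison et al., 2014; Kool et al., 2019), and is usually derived from densities or memorylessness (Paulus et al., 2020; Struminsky et al., 2021). For two drafts it is the independent case of the model of Freund (1961), and transforms are a standard tool for such models (Lin et al., 2019). We claim no novelty for this law, and we prove the direction we need.

**Fixing a transcript.** We borrow from cryptography the device of analysing an adaptive process one fixed transcript at a time (Patarin, 2008). Struminsky et al. (2021) similarly compute the probabilities of execution traces of recursive Gumbel-max algorithms.

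## 3 PROBLEM FORMULATION

**Histories.** Let $\mathcal W$ be a finite vocabulary. A *history* $h$ is the prompt $x$ followed by zero or more output tokens, and $p_h$ is the target's next-token distribution. A history is *final* if its output ends in EOS or its length has reached the limit $N$. For a distribution $r$ on $\mathcal W$ and a positive vector $s$, put

$$Z_r(s)=\arg\min_{v\in\mathcal W} s_v/r(v),$$

with $s_v/0=\infty$ and ties broken in a fixed order. Multiplying $s$ by a positive constant does not change $Z_r(s)$.

**Gumbel-max watermark.** The context $c(h)$ consists of the last three tokens of $h$. It is *new* if no shorter history that is a prefix of $h$ has the same context. The key $\kappa$ supplies a positive vector $S^\kappa_c$ for each context, and there is a fallback vector $F_h$ for each history. Set $E_h=S^\kappa_{c(h)}$ if $c(h)$ is new, and $E_h=F_h$ otherwise. Watermarked generation $W_\kappa(p)$ starts at $x$ and appends tokens by

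$$h\ \longmapsto\ \big(h,\ Z_{p_h}(E_h)\big) \tag{1}$$

until the history is final.

**Draft trees.** There are $K$ drafts and a lookahead $L$. A *node* $u=(h,A,d)$ records a history, a nonempty active set $A\subseteq[K]$ and a depth $0\le d\le L$. A *root* is a node $(h,[K],0)$. Each node has draft distributions $q_u^{(k)}$, an array $S_u=(S^{(k)}_{u,v})_{k\in A,\,v\in\mathcal W}$ and a target token $Y_u$.

If $d<L$ and $|h|<N$, each draft $k\in A$ proposes $X_u^{(k)}=Z_{q_u^{(k)}}(S_u^{(k)})$. Each proposed token $y$ labels a child

$$\big((h,y),\ \{k\in A:X_u^{(k)}=y\},\ d+1\big).$$

A verification step grows this tree from the root at the current history. Starting from the root, it commits $Y_u$ and descends to the child labelled $Y_u$, ending when there is no such child. Decoding stops as soon as the committed history is final.

**The two decoders.** GLS and WMGLS (Algorithms 2 and 1 of the source) differ only in $S_u$ and $Y_u$. GLS uses fresh arrays:

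$$S^{(k)}_{u,v}\overset{\text{i.i.d.}}{\sim}\mathrm{Exp}(1),\qquad Y_u=Z_{p_h}\Big(\min_{k\in A}S_u^{(k)}\Big), \tag{2}$$

where the minimum is coordinatewise. WMGLS uses

$$S^{(k)}_{u,v}=\frac{E_{h,v}}{|A|}+R^{(k)}_{h,A,v}\,\mathbf 1[k\ne O_{h,A,v}],\qquad Y_u=Z_{p_h}(E_h), \tag{3}$$

with auxiliary numbers $O_{h,A,v}\in A$ and $R^{(k)}_{h,A,v}\ge0$.

**Problem: comparing the decoders.** We must compare the text of WMGLS with that of $W_\kappa(p)$, and its acceptance with that of GLS. Only the second comparison uses the source's two assumptions.

**Assumption 1** (Ideal randomness). *All the variables $S^\kappa_{c,v}$, $F_{h,v}$, $R^{(k)}_{h,A,v}$ and $O_{h,A,v}$ are mutually independent. The first three kinds are $\mathrm{Exp}(1)$, and $O_{h,A,v}$ is uniform on $A$.*

**Assumption 2** (Independent inputs). *The prompt and the draft parameters, taken together, are independent of the decoders' random numbers.*

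## 4 THE FIXED-PATH ARGUMENT

### 4.1 Drafter Invariance and the Decoding Walk

**Definition 1** (Drafter invariance; Daliri et al., 2025). *A decoder is* drafter invariant *if, once the prompt and all random numbers are fixed, its output is the same for all drafts and all $K$ and $L$.*

For a node $u=(h,A,d)$ and a token $y$, let

$$\mathrm{next}(u,y)=\begin{cases}\text{the child of }u\text{ labelled }y,&\text{if there is one},\\ ((h,y),[K],0),&\text{otherwise}.\end{cases} \tag{4}$$

Either decoder starts at $(x,[K],0)$ and moves by $u\mapsto\mathrm{next}(u,Y_u)$ until the history is final. We call the resulting sequence of nodes its *walk*. Each move commits one token, and each move out of a root opens a verification step.

The *path* to a node $u$ of any draft tree lists the nodes that the walk visited in earlier steps, followed by the branch from the current root down to $u$. The walk itself need not visit $u$.

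### 4.2 Random Numbers Along a Chain

A *chain* is a sequence of nodes $u_i=(h_i,A_i,d_i)$, $0\le i\le m$, with $u_0=(x,[K],0)$ and $h_{i+1}=(h_i,y_i)$ for some tokens $y_i$. Every possible walk or path is a chain.

**Lemma 1** (Fixed chains). *Under Assumption 1, the entries of the WMGLS arrays along any fixed chain are i.i.d. $\mathrm{Exp}(1)$.*

### 4.3 The Main Theorem

**Proposition 1** (Watermarked GLS; Proposition 2 of the source, with the law of the walk added).

*(i)* (Acceptance.) *Under Assumptions 1 and 2, given the path to any node, the proposals and the target token at that node have the same joint law under WMGLS as under GLS. The whole walk also has the same law under both. In particular, so do the numbers of tokens committed in the successive verification steps.*

*(ii)* (Text.) *For every key, every realization of the other random numbers, and all drafts, $K$ and $L$, WMGLS outputs the text of $W_\kappa(p)$ with the same fallback. It is therefore drafter invariant, and at each history $h$ with a new context $c$ it commits the watermarked token $Z_{p_h}(S_c^\kappa)$.*

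**Proof sketch.** Both cases of Eq. (4) have the same history, so the histories of the WMGLS walk obey Eq. (1). This is (ii). For (i), the two decoders decide whether a fixed chain occurs by the same test on its arrays, and Lemma 1 says that these arrays have the same law. The complete proofs are in Appendix A.

**Implication for online learning.** Part (ii) holds for each realization and does not refer to how the drafts were chosen. It therefore applies to every response in a stream, even if the drafts, $K$ and $L$ change between steps as functions of the key and of earlier responses.

## 5 COMPARISON WITH THE ORIGINAL PROOF

Both proofs rest on the law of the split and on the rule that a context is new at most once along a history. Table 1 shows the work each proof does to get from the construction to the theorem.

**Table 1: The steps of the two proofs.**

| Task | Source | This note |
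|---|---|---|
| Law of the split | Partition of the orthant, with a bijection and a Jacobian on each piece (its A.2) | One line of algebra, Eq. (5) |
| Acceptance law | A σ-algebra per node, measurability via part (ii), independence at random indices, then iteration over nodes (its A.6) | One fixed chain, with no use of part (ii) |
| Text | Induction within a step, then over positions (its A.4) | One recursion, Eq. (1) |
| Online drafts | A further induction over the stream (its A.5) | No further argument |

**Limitations.** As in the source, arithmetic is exact, and part (i) does not cover drafts trained on text generated with the same key.

Part (i) also cannot be extended from paths to whole trees. Take $K=2$, $L=5$, a large $N$, and distinct tokens $a,b,e,f,g$ absent from the prompt. Let the two drafts surely propose $(a,e,f,g)$ and $(b,e,f,g)$, and then both sample uniformly from the same two tokens. Under WMGLS, both fifth proposals use $S^\kappa_{(e,f,g)}$, so they always agree. Under GLS, they agree with probability $1/2$.

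## 6 CONCLUSION

Along any fixed path, WMGLS and GLS apply the same rule to identically distributed random numbers. If only the history is recorded, WMGLS is the recursion that defines the watermark. These two observations prove the main theorem of WOSpec.

## A PROOFS

After fixing the setting, we prove Lemma 1, then part (ii), then part (i).

### A.1 Setting

We use one outside result, the uniqueness of Laplace transforms: the law of a random vector $S\in[0,\infty)^J$ is determined by the values $\mathbb E\,e^{-\sum_k t_kS^{(k)}}$ for $t\in[0,\infty)^J$ (Kallenberg, 2002, Chapter 5).

We attach an array to every node in advance, whether or not the decoder reads it. For WMGLS, Eq. (3) already does so. For GLS, drawing in advance is the same as drawing afresh, because no node is built twice. Indeed, a new step begins only when the committed history has left the previous tree, and all later nodes extend that history.

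### A.2 Proof of Lemma 1

**Lemma 1.** *Under Assumption 1, the entries of the WMGLS arrays along any fixed chain are i.i.d. $\mathrm{Exp}(1)$.*

*Proof.* Along a chain, the histories are distinct and each context is new at most once. The columns $(S^{(k)}_{u_i,v})_{k\in A_i}$, one for each pair $(i,v)$, are therefore built from disjoint sets of the variables in Assumption 1. Hence the columns are independent.

Write one column as $S^{(k)}=E/J+R^{(k)}\mathbf 1[k\ne O]$, where $k$ ranges over $J$ drafts. An $\mathrm{Exp}(1)$ variable has Laplace transform $1/(1+t)$. Averaging over the $J$ values of $O$ gives, for all $t_k\ge0$,

$$\mathbb E\,e^{-\sum_k t_kS^{(k)}}
=\frac{J}{J+\sum_k t_k}\cdot\frac1J\sum_{o}\prod_{k\ne o}\frac1{1+t_k}
=\underbrace{\frac{\sum_o(1+t_o)}{J+\sum_k t_k}}_{=\,1}\ \prod_k\frac1{1+t_k}. \tag{5}$$

This is the transform of $J$ independent $\mathrm{Exp}(1)$ variables. □

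### A.3 Proof of Proposition 1(ii)

**Part (ii).** *For every realization and all drafts, $K$ and $L$, WMGLS outputs the text of $W_\kappa(p)$.*

*Proof.* In both cases of Eq. (4), a move from $u=(h,A,d)$ leads to the history $(h,Y_u)$. By Eq. (3), $Y_u=Z_{p_h}(E_h)$. The histories of the walk thus start at $x$, follow Eq. (1), and stop at the first final history. This is the definition of $W_\kappa(p)$, which involves neither the drafts nor $K$ nor $L$. At a new context $c$, we have $E_h=S_c^\kappa$. □

### A.4 Proof of Proposition 1(i)

**Part (i).** *Under Assumptions 1 and 2, the two decoders give the same law to the proposals and target token at a node, given the path to it, and the same law to the walk.*

*Proof.* By Assumption 2, we may fix the prompt and the draft parameters. In Eq. (3), $\min_k S_u^{(k)}=E_h/|A|$, so the WMGLS target token also satisfies the formula for $Y_u$ in Eq. (2). Thus both decoders compute the proposals, $Y_u$ and $\mathrm{next}(u,\cdot)$ from $S_u$ by the same functions.

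Fix a chain $u_0,\dots,u_m$ with tokens $y_0,\dots,y_{m-1}$, and for $r\le m$ consider the event

$$B_r=\big\{\,\mathrm{next}(u_i,y_i)=u_{i+1}\ \text{ for all } i<m,\quad Y_{u_i}=y_i\ \text{ for all } i<r\,\big\}. \tag{6}$$

The chain is the path to a node of the run exactly when $B_r$ holds, where $u_r$ is its last root, and none of $h_0,\dots,h_r$ is final. It is the whole walk exactly when $B_m$ holds and $h_m$ is its only final history. The conditions on final histories are not random.

These events, and the proposals and target token at $u_m$, are therefore the same functions of $(S_{u_0},\dots,S_{u_m})$ for both decoders. By Lemma 1, this tuple has the same law for both. So each path has the same probability under the two decoders, the conditional laws at its last node agree, and each walk has the same probability. The walk determines the text and all step lengths. □

Eq. (6) does not involve $S_{u_m}$. That array therefore remains i.i.d. $\mathrm{Exp}(1)$ even when we condition on the path together with all earlier arrays along it, which is the form used in the source's Appendix A.6.
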